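# A Tight Worst-Case Bound for Region-by-Region Training of Rectifier Networks with Absolute Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Koiran and Shawe-Taylor [10] proposed training a one-hidden-layer network by solving a linear programme in one region of weight space after another. With $n$ rectifier units, $d$ inputs and $s$ examples there are $O(s^{nd})$ regions. We show that, for the absolute error and every fixed $n\ge1$ and $d\ge2$, the method can be forced to use $\Omega(s^{nd})$ of them, however the next region is selected. The bound holds for every continuous path to a local minimum that never exceeds the initial error. It holds even though all local minima below that error are global. The starting point is chosen adversarially, and the training sets contain repeated inputs. We also give lower bounds for the linear bounded sigmoid and, in the case of one unit, for the quadratic error.

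## 1 Introduction

When the activation function is piecewise linear, the examples cut weight space into polyhedral regions, and on each of them training is a convex problem. One can solve the problem on every region and keep the best answer. For $n$ rectifier units with $d$ inputs this takes $O(s^{nd})$ convex programmes, as in the algorithm of Arora et al. [2]. Koiran and Shawe-Taylor [10, Sections 3.2 and 3.3] suggested a local alternative: optimise over the current region, pass to an adjoining region in which the error can be lowered, and repeat. This reaches a local minimum in finite time, but they gave no estimate of the number of iterations. Matena and Raffel [11] obtained good experimental results with a similar search, and also left its running time unresolved.

The cost of testing a single point for optimality has been studied in [13, 14]. Global optimisation is NP-hard for $d=2$ [6] and W[1]-hard in $d$ for $n=1$ [7], and Myrisiotis [12] gives conditional lower bounds on the exponent of $s$. The closest unconditional results we know count obstacles to descent. A single unit with quadratic error can have on the order of $s^d$ local minima, or components of a sublevel set [3, 12]. None of these results says how long it takes to reach the first local minimum.

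We show that in the worst case the local search saves only a constant factor over complete enumeration. Our results, all for $d\ge2$ and a starting point of our choosing, are the following.

1. For the absolute error, $O(ndN)$ examples can force every descending path to a local minimum through $N^{nd}$ regions. This can be exponential in the number of examples, already for $d=2$ or for $n=1$.

2. For fixed $n$ and $d$ we can also arrange that every local minimum below the initial error is global. The search then always succeeds, but takes $\Theta(s^{nd})$ iterations.

3. The bound $\Omega(s^{nd})$ also applies to searches that jump, provided they stay below the initial error and change only a bounded number of activation signs at each step.

4. The first result carries over to the linear bounded sigmoid of [10]. For one rectifier unit it carries over to the quadratic error, where it is again tight.

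The idea of a valley in which each variable is a folded copy of the previous one comes from Nesterov's Chebyshev–Rosenbrock functions [8, 9]. The piecewise-linear one uses nested absolute values, whereas we need a version that a single hidden layer can produce. The main difficulty is to gain a factor $N$ from every one of the $nd$ variables, including those at which the valley passes from one unit to the next. Storing variables in the slopes of units is familiar from hardness proofs [4]. Examples on the coordinate axes are used in [3, 12], and [12] holds the threshold in place by an example at the origin. In spirit, our result is like that of Amenta and Ziegler [1], who found simplex paths through a constant fraction of the largest possible number of vertices of a polytope in fixed dimension.

Section 2 fixes the notation. Section 3 proves the first two results, and Section 4 treats the variations. Section 5 lists what remains open.

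## 2 Definitions

Write $[z]_+=\max(z,0)$. A network with $n$ rectifier units computes
$$F(x)=\sum_{j=1}^n a_j[h_j(x)]_+,\qquad h_j(x)=\langle w_j,x\rangle-\theta_j,\qquad x\in\mathbb R^d.$$
As observed in [10], we may take $a_j\in\{-1,1\}$. We write $u$ for the vector of all the weights. A training set is a list of examples $(x_1,y_1),\dots,(x_s,y_s)$. An input may occur several times, with equal or different labels. Except in Section 4.3 the error is
$$E(u)=\sum_{i=1}^s|F(x_i)-y_i|.$$

For each choice of the $a_j$, the hyperplanes $h_j(x_i)=0$ divide weight space into cells. Their closures are the *regions*, and $E$ is convex on each region. Since $s$ hyperplanes through the origin of $\mathbb R^{d+1}$ form at most $2\sum_{i\le d}\binom{s-1}{i}$ cells [5], for $s\ge d$ the number of regions is at most
$$4^n(es/d)^{nd}.\tag{1}$$

A unit $j$ and a training input $x$ *separate* two weight vectors if $h_j(x)$ is strictly positive at one and strictly negative at the other. Separated vectors have no region in common. Paths are always continuous. A path *needs $p$ regions* if it cannot be covered by fewer than $p$.

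*Region search* starts at a point $u^0$. At each iteration it selects a region that contains both the current point and a point of smaller error, and moves to a minimiser of $E$ on that region. No region is selected twice, and the search stops exactly when it is at a local minimum. Put
$$S=\{u:E(u)\le E(u^0)\}.$$
Joining successive iterates by segments gives a path in $S$ covered by one region per iteration. It is therefore enough to prove lower bounds for paths in $S$.

## 3 Lower bounds for the absolute error

Our first theorem is uniform in the architecture.

**Theorem 3.1** *Let $n\ge1$, $d\ge2$, and let $N\ge2$ be even. There are a point $u^0$ and a training set of at most $CndN$ examples, where $C$ is an absolute constant, with the following properties. Exactly one local minimum $u^*$ can be reached from $u^0$ by a path in $S$. The error decreases strictly along some such path. Every such path needs $N^{nd}$ regions.*

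The second controls the whole of $S$, with constants that depend on the architecture.

**Theorem 3.2** *Fix $n\ge1$ and $d\ge2$. There is $c>0$ such that, for all large $s$, some point $u^0$ and some training set of at most $s$ examples satisfy the following.*

*(a) Up to renumbering of the units, $S$ contains exactly one local minimum. It is global, and its error is at most $(1-c)E(u^0)$.*

*(b) Every path in $S$ from $u^0$ to a point of error at most $(1-1/s)E(u^0)$ needs $cs^{nd}$ regions.*

Together with (1) this determines the worst case.

**Corollary 1** *For fixed $n\ge1$ and $d\ge2$, and for any rule for selecting regions, the largest number of iterations of region search, over all starting points and training sets of at most $s$ examples, is $\Theta(s^{nd})$.*

A segment is covered by at most $ns+1$ regions. A polygonal path as in (b) therefore has $\Omega(s^{nd-1})$ segments, however long they are allowed to be.

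### 3.1 A folded valley

We first construct a function of $m=nd$ variables, without reference to networks.

#### 3.1.1 The function

Let $0<L\le10^{-3}$. The value $L=10^{-3}$ will do for Theorem 3.1. Set
$$L_k=LN^{1-k},\qquad \delta=\frac{N^{-m}}{100},\qquad \kappa=\frac{\delta L}{8m(N+2)}.$$
For $1\le k\le m$ let $B_k=\{iL_{k+1}:0\le i\le N\}$, and let $A_k$ consist of the points of $B_k$ with $i$ even. The function
$$Z_k(x)=\operatorname{dist}(x,A_k)$$
is 1-Lipschitz. It maps each of the $N$ intervals into which $B_k$ divides $[0,L_k]$ isometrically onto $[0,L_{k+1}]$. The valley will follow the curve
$$\gamma_1(x)=x,\qquad\gamma_{k+1}(x)=Z_k(\gamma_k(x)).$$

The zigzag $Z_k$ can be obtained by minimising a *convex* function. Let
$$\Phi_k(x,y)=\sum_{b\in A_k}\big(|x+y-b|+|x-y-b|\big)-y=2\sum_{b\in A_k}\max(|x-b|,|y|)-y.$$
As a function of $y$, this has slope at most $-1$ for $y<Z_k(x)$ and at least $1$ for $y>Z_k(x)$. Its minimum over $y$ is
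$$\varphi_k(x)=2\sum_{b\in A_k}|x-b|-Z_k(x)=\sum_{b\in B_k}|x-b|+\text{const},$$
where the last equality follows by comparing slopes. For $|y|>|x|+L_k$ the slope of $\Phi_k$ in $y$ exceeds $N$ in absolute value. Hence $W_k(x,y)=\Phi_k(x,y)-\varphi_k(x)$ vanishes on the graph of $Z_k$ and satisfies
$$W_k(x,y)\ge|y-Z_k(x)|,\qquad W_k(x,y)\ge N(|y|-|x|-L_k).\tag{2}$$
Note also that $\Phi_k$ is $(N+2)$-Lipschitz in $x$, and that $\varphi_k$ is $(N+1)$-Lipschitz.

The floor of the valley is given by
$$g(x)=\delta|x-2L|+N\min(L,|x-2L|).$$
It slopes gently until $x=L$ and then falls steeply to $0$ at $x=2L$. Equivalently,
$$g(x)=NL+(N+\delta)|x-2L|-\tfrac N2|x-L|-\tfrac N2|x-3L|.$$

For $t\in\mathbb R^m$ and $1\le k<m$, put $z_k=\kappa t_{k+d}$ if $d$ divides $k$, and $z_k=0$ otherwise. Our function is
$$f(t)=g(t_1)+\sum_{k=1}^{m-1}G_k(t),\qquad G_k(t)=\Phi_k(t_k-z_k,t_{k+1})-\varphi_k(t_k).$$
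Thus $f(0)=NL+2\delta L$. The small terms $z_k$ will appear where two units interact. We must show that they create no local minima.

#### 3.1.2 Analysis of the function

**Lemma 3.3** *There is a point $t^*$ with $t^*_1=2L$ such that, for every $t\ne t^*$ and all small $\epsilon>0$, some $t'$ satisfies $\|t'-t\|_\infty\le2\epsilon$ and $f(t')\le f(t)-\delta\epsilon/2$. Moreover, $0$ is joined to $t^*$ by a curve parametrised by $t_1$, with 2-Lipschitz coordinates, along which $f$ decreases at rate at least $\delta/2$.*

*Proof.* Call $(t_k,\dots,t_m)$ *settled* if
$$t_{l+1}=Z_l(t_l-z_l)\tag{3}$$
for $k\le l<m$. We claim that every value of $t_k$ has a unique settled continuation, whose coordinates are Lipschitz in $t_k$ with constant $(1-2\kappa)^{k-m}\le2$. This is trivial for $k=m$. If it holds for $k+1$, then $z_k$ is a $2\kappa$-Lipschitz function of $t_{k+1}$. Equation (3) with $l=k$ is then the fixed point equation of a contraction. Its solution is unique and $(1-2\kappa)^{-1}$-Lipschitz in $t_k$, which proves the claim.

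On settled continuations we have $G_k=\varphi_k(t_k-z_k)-\varphi_k(t_k)$, which we regard as a function of $t_k$. If $t_k\in B_k$, the settled continuation is $(t_k,Z_k(t_k),0,\dots,0)$. Indeed, at this point $z_l=0$ for all $l\ge k$ because $d\ge2$. Also $Z_k(t_k)$ is $0$ or $L_{k+1}$, and both are zeros of $Z_{k+1}$ because $N$ is even.

The increasing map $t_k\mapsto t_k-z_k$ therefore fixes every breakpoint of $\varphi_k$. So $t_k$ and $t_k-z_k$ always lie in the same linear piece of $\varphi_k$, and on that piece $G_k=-\varphi_k'z_k$. It follows that, on settled continuations, $G_k$ is $2\kappa(N+1)$-Lipschitz in $t_k$.

Let $t^*$ be the settled point with $t_1=2L$. If $t\neq t^*$ is settled, move $t_1$ by $\epsilon$ towards $2L$, keeping the point settled. Then $g$ falls by at least $\delta\epsilon$, while $\sum_kG_k$ changes by at most $4\kappa m(N+2)\epsilon\le\delta\epsilon/2$. Since $0$ is settled, this also gives the required curve.

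If $t$ is not settled, let $k$ be the largest index for which (3) fails. Keep $t_1,\dots,t_k$ fixed, move $t_{k+1}$ by $\epsilon$ towards $Z_k(t_k-z_k)$, and keep $(t_{k+1},\dots,t_m)$ settled. The change in the second argument of $\Phi_k$ lowers $G_k$ by at least $\epsilon$. For $l\le k$, the change in $z_l$ alters $G_l$ by at most $2\kappa(N+2)\epsilon$. For $l>k$, the term $G_l$ changes by at most $4\kappa(N+1)\epsilon$. Altogether $f$ falls by at least $\epsilon-\delta\epsilon/2\geq\delta\epsilon/2$. □

The next lemma says that the valley is narrow. The number $r$ will account for the displacement of the remaining weights of the network.

**Lemma 3.4** *Suppose that $\|t\|_\infty\le1$, $r\ge0$ and $f(t)+Nr\le f(0)+\delta L$.*

*(i) We have $\|t\|_\infty<10L$ and $r<2L$.*

*(ii) If $t_1\le L$, then $f(t)\ge f(0)-2\delta L$, and $r+|t_k-\gamma_k(t_1)|\le3\delta L$ for all $k$.*

*(iii) If $t_1\ge L$, then $r\le t_1-L+3\delta L$.*

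*Proof.* Let $W=\sum_{k<m}W_k(t_k,t_{k+1})$. Since $|z_k|\le\kappa$,
$$|f(t)-g(t_1)-W|\le m(N+2)\kappa=\delta L/8,\tag{4}$$
and so
$$g(t_1)+W+Nr\le NL+4\delta L.\tag{5}$$
All three terms on the left are non-negative. Hence $|t_1-2L|\le4L$ and $W/N+r<2L$. By (2), $|t_{k+1}|\le|t_k|+L_k+W_k(t_k,t_{k+1})/N$. Since $\sum_kL_k\le2L$, this proves (i).

If $t_1\le L$, then $g(t_1)\ge NL+\delta L$. Now (4) gives the bound on $f(t)$, and (5) gives $W+r\le3\delta L$. Since each $Z_k$ is 1-Lipschitz, (2) and induction give $|t_k-\gamma_k(t_1)|\le W$. This proves (ii).

If $t_1\ge L$, then $g(t_1)\ge NL-N(t_1-L)$, and (iii) follows from (5). □

Call the $N^m$ odd multiples of $L_{m+1}/2$ in $(0,L)$ *checkpoints*.

**Lemma 3.5** *If $x$ is a checkpoint, each $\gamma_k(x)$ is at distance at least $L_{m+1}/2$ from $B_k$. If $x'$ is another checkpoint, then for some $k$ a point of $B_k$ lies between $\gamma_k(x)$ and $\gamma_k(x')$.*

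*Proof.* By induction, $\gamma_k(x)$ is an odd multiple of $L_{m+1}/2$ in $(0,L_k)$. The points of $B_k$ are multiples of $L_{m+1}$, so the first assertion holds.

Suppose that for every $k$ the numbers $\gamma_k(x)$ and $\gamma_k(x')$ lie in the same interval between consecutive points of $B_k$. For $k=m$ both are its midpoint. Since $Z_k$ is injective on each interval, downward induction gives $x=x'$. □

### 3.2 Realising the valley with a network

Each unit will hold $d$ consecutive variables in its slopes. We give each unit a part of input space in which it alone is active, and a segment that it shares with the next unit.

#### 3.2.1 Placing the units

Let $e_1,\dots,e_d$ be the standard basis, and let $\omega=(1,\dots,1,-\frac12)$. Call an affine function
$$\ell(v)=2+\rho+\langle\omega+\tau,v\rangle$$
*admissible* if $|\rho|\le1/100$ and $\|\tau\|_\infty\le1/100$.

Let $\Psi$ be the affine bijection of $\mathbb R^d$ that fixes the coordinates $v_i$ with $1<i<d$ and satisfies
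$$(\Psi v)_1=\frac{v_1}{16}+3v_d-4,\qquad(\Psi v)_d=-\kappa\Big(\frac{v_1}{16}+v_d\Big).$$
Define the convex sets
$$V=\Big\{v:-3\le v_1\le16,\ \ 0\le v_d\le\tfrac18,\ \sum_{1<i<d}[v_i]_+\le\tfrac14\Big\},\qquad J=\{\lambda e_d:1\le\lambda\le5\}.$$

**Lemma 3.6** *Let $\ell$ be admissible and let $i$ be an integer. Then $\ell(\Psi^iv)\le-1/10$ if $v\in V$ and $i\ne0$, and also if $v\in J$ and $i\ne0,1$. For $v\in J$ we have $0<\ell(\Psi v)<14$.*

*Proof.* The last assertion follows from $\Psi(\lambda e_d)=(3\lambda-4)e_1-\kappa\lambda e_d$. For the others, the coordinates fixed by $\Psi$ contribute at most $1.01/4$ to $\ell$, so we need only follow the first and last coordinates.

Let $K^+=\{-5\le v_1\le-5/2,\ |v_d|\le1/8\}$. Substitution shows that $\Psi(V)$, $\Psi^2(J)$ and $\Psi(K^+)$ are contained in $K^+$. At the forward iterates in question, therefore,
$$\ell\le2.01-0.99\cdot2.5+0.51/8+1.01/4<-1/10.$$

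For the backward iterates write $\zeta=v_d/\kappa$, so that
$$(\Psi^{-1}v)_1=-8(v_1+4+3\zeta),\qquad(\Psi^{-1}v)_d=(v_1+4+\zeta)/2.$$
Let $K^-=\{v_1\le-4,\ |v_1|\le64v_d\}$. Then $\Psi^{-1}v\in K^-$ whenever
$$v_1+4+3\zeta\ge\tfrac12\quad\text{and}\quad3(v_1+4)+\zeta\ge0.$$
Both inequalities hold on $V\cup J$, where $v_1\ge-3$ and $\zeta\ge0$. They also hold on $K^-$, where $\zeta\ge3|v_1|$ because $\kappa\le1/192$. All backward iterates thus lie in $K^-$, and at these points $\ell\le2.01-0.99\cdot4+1.01/4<-1$. □

We now take every $a_j=1$ and use $(t,\rho)\in\mathbb R^m\times\mathbb R^n$ as affine coordinates on weight space, by writing
$$h_j=\ell_j\circ\Psi^j,\qquad \ell_j(v)=2+\rho_j+\sum_{i=1}^d\big(\omega_i+t_{(j-1)d+i}\big)v_i.$$
Let $u^0$ be the point $(0,0)$, and let $Q$ be the cube $\|(t,\rho)\|_\infty\le1/100$.

The input $\Psi^{-j}v$ will be called *the point $v$ of frame $j$*. By Lemma 3.6, throughout $Q$ the output at this input is $[\ell_j(v)]_+$ if $v\in V$. If $v\in J$, it is $[\ell_j(v)]_++\ell_{j+1}(\Psi v)$, the last term being absent when $j=n$.

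#### 3.2.2 The training set

We first make the error equal to $2f(t)$, up to a constant, on the part of $Q$ where $\rho=0$. Let $\tau\in\mathbb R^d$ be the block of $t$ that belongs to unit $j$. All points below are in frame $j$.

**Convex terms.** Let $\|\alpha\|_1\le1/8$ and $\alpha_d\ge0$. An example at $\alpha$ with label $2+\langle\omega,\alpha\rangle+b$ contributes $|\langle\alpha,\tau\rangle-b|$. The condition $\alpha_d\ge0$ can always be met by changing the signs of $\alpha$ and $b$. By scaling and repetition, any term $\mu|\langle\alpha,\tau\rangle-b|$ with $\mu>0$, $\|\alpha\|_1\le2$ and $|b|\le1$ is produced by $\lceil16\mu\rceil$ examples. Taking $\alpha=e_i$ and $b=\mp1$ gives the linear terms $\pm\mu\tau_i$, up to constants.

**Concave terms.** Let $\tau_i=t_k$ and $0\le b\le3L$. Put $\lambda=-2/(\omega_i+b)$. Then $\lambda\in[-2,-1.99]$ if $i<d$, and $\lambda\in[4,4.03]$ if $i=d$. We call $\lambda e_i$ the *test input* for $(k,b)$. For general $\rho$, the net input of unit $j$ there is
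$$\rho_j+\lambda(t_k-b),\qquad\text{with }|\lambda|>1.\tag{6}$$

Place two examples with label $20$ at the test input, and one with label $0$ at each of $(\lambda\pm\frac12)e_i$. These points lie in $V$ if $i<d$ and in $J$ if $i=d$, and the outputs there lie in $[0,20]$. The four examples thus contribute $40$ plus the second difference of $F$ on the three points. Unit $j+1$ is affine on these points, so it cancels.

For unit $j$, use the identity
$$[p+p']_++[p-p']_+-2[p]_+=|p'|-|p|\qquad(|p|\le|p'|)\tag{7}$$
with $p=\lambda(t_k-b)$ and $p'=(\omega_i+t_k)/2$. Here $|p|<0.06$ and $|p'|>0.24$. The contribution is a constant plus $\pm t_k/2-|\lambda||t_k-b|$. Adding the convex terms $\mp t_k/2$ and $(|\lambda|-1)|t_k-b|$ leaves $-|t_k-b|$. This has used $O(1)$ examples.

**Terms shared by two units.** Let $j<n$ and $k=jd$. Since $\Psi e_d=-e_1-\kappa e_d$ and $\Psi(2e_d)=2e_1-2\kappa e_d$, the outputs at $e_d$ and $2e_d$ are respectively
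$$\tfrac12(5+\kappa)+(t_k-z_k-t_{k+1})\qquad\text{and}\qquad5+\kappa+2(t_k-z_k+t_{k+1}).$$
For each $b\in A_k$, place two examples at $e_d$ with label $\frac12(5+\kappa)+b$, and one at $2e_d$ with label $5+\kappa+2b$. Together with the linear term $-2t_{k+1}$, produced in frame $j+1$, they contribute $2\Phi_k(t_k-z_k,t_{k+1})$ up to a constant.

These three constructions supply every term of $2f$, with $O(dN)$ examples per frame. We also include the cancelling terms $|t_m-b|$ and $-|t_m-b|$ for each $b\in B_m$. The training set then contains the test inputs for all $k\le m$ and $b\in B_k$.

**Thresholds.** Within $Q$, the weight $\rho_j$ affects only examples placed in frames $j-1$ and $j$. Suppose there are $M_j$ of these so far. The error on each is 1-Lipschitz in $\rho_j$. Add $M_j+2N$ examples with label $2$ at the origin of frame $j$. They contribute $(M_j+2N)|\rho_j|$.

Moving any $\rho_j$ towards $0$ now lowers $E$ at rate at least $2N$. Hence on $Q$
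$$E(t,\rho)-E(u^0)\ge2\big(f(t)-f(0)+N\|\rho\|_1\big),\tag{8}$$
with equality when $\rho=0$. There are $O(ndN)$ examples in all. Their labels and their outputs at $u^0$ lie in $[0,20]$, so $E(u^0)=O(ndN)$.

#### 3.2.3 Counting the regions

*Proof of Theorem 3.1.* By (8), Lemma 3.4 applies with $r=\|\rho\|_1$ at every point of $S_0=S\cap Q$. Thus $S_0$ is a compact subset of the open cube of radius $10L$, which lies in the interior of $Q$. A path in $S$ starting at $u^0$ cannot leave $S_0$.

A local minimum in $S_0$ must have $\rho=0$, and then $t=t^*$ by Lemma 3.3. Conversely, the minimum of $E$ over $Q$ is attained in $S_0$, and so is a local minimum. Hence $u^*=(t^*,0)$ is the only local minimum in $S_0$. The curve of Lemma 3.3 stays in $Q$ and is a strictly descending path to $u^*$. By (4), $f(t^*)\le f(\gamma(2L))\le\delta L/8$, and therefore
$$E(u^*)\le E(u^0)-2NL.\tag{9}$$

Consider any path in $S$ from $u^0$ to a point of error less than $E(u^0)-4\delta L$. By (8) and Lemma 3.4(ii), it ends with $t_1>L$. For each checkpoint $x$ we can therefore choose a point of the path with $t_1=x$. At this point
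$$\|\rho\|_1+|t_k-\gamma_k(x)|\le3\delta L=0.03L_{m+1}\qquad\text{for all }k.$$
By Lemma 3.5, for every $b\in B_k$ the net input (6) has the sign of $\lambda(\gamma_k(x)-b)$, and its absolute value is at least $0.47L_{m+1}$. The second assertion of that lemma shows that any two of the $N^m$ chosen points are separated. The path needs $N^m$ regions. □

### 3.3 Closing off the rest of weight space

So far we know nothing about the error outside $Q$. We shall raise it there, without changing its shape near $S_0$. This is possible because a bounded number of approximate values identify the network $u^0$.

**Lemma 3.7** *There are $\sigma>0$ and a finite set $X\subset V$, depending only on $n$ and $d$, with the following property. Suppose that a network with $n$ units and arbitrary signs $a_j$ agrees with $u^0$ to within $2\sigma$ at the points $X$ of all $n$ frames. Then its weights lie in $Q$ after a renumbering of the units.*

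*Proof.* On the set $V$ of each frame, $u^0$ computes $[\ell^0]_+$, where $\ell^0(v)=2+\langle\omega,v\rangle$. The hyperplane $\ell^0=0$ meets the interior of $V$. In this intersection choose $n(d-1)+1$ points, any $d$ of which are affinely independent. To each chosen point $v$ attach the segment from $v-\beta e_1$ to $v+\beta e_1$.

Put $\epsilon=10^{-4}$. For small enough $\beta>0$ the segments lie in $V$. Moreover, every non-zero affine function that has a zero on each of $d$ of them is a multiple of a function
$$2+\langle\omega+\tau,v\rangle\quad\text{with }\|\tau\|_\infty\le\epsilon.\tag{10}$$
This is because the hyperplane through $d$ affinely independent points depends continuously on them. Let $X$ consist of the ends and midpoints of the segments, together with $-e_1,-2e_1,-3e_1$. Let $\sigma=\min(\beta,\epsilon)/10$.

On each segment, $[\ell^0]_+$ has second difference $\beta>8\sigma$. The given network therefore has a non-zero second difference there, so the net input of one of its units changes sign on the segment. In frame $j$, by the pigeonhole principle, some unit does this on $d$ segments. Its net input is $\lambda_j\ell_j\circ\Psi^j$, where $\lambda_j\ne0$ and $\ell_j$ has the form (10).

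By Lemma 3.6, this net input has no zero on the set $V$ of any other frame. The units found in the $n$ frames are therefore distinct, and they make up the whole network. Number them by their frames.

On the set $V$ of frame $j$, all units other than $j$ are affine. Compare second differences on $-e_1,-2e_1,-3e_1$. By (7),
$$\big|\,a_j|\lambda_j|(1+\tau_1-2|\tau_1|)-1\,\big|\le8\sigma.$$
So $a_j=1$, and $|\lambda_j|$ is within $5\epsilon$ of $1$.

At the point $-3e_1$ of frame 1, every $\ell_j\circ\Psi^j$ is at most $-1/10$, and $u^0$ has output $0$. If some $\lambda_j$ were negative, the given network would have output at least $|\lambda_j|/10>2\sigma$ there. Hence every $\lambda_j$ is within $5\epsilon$ of $1$, and every $\lambda_j\ell_j$ is admissible. □

*Proof of Theorem 3.2.* Choose $L\le10^{-3}$ so that $10L(1+\|v\|_1)\le\sigma$ for all $v\in X$. This choice depends only on $n$ and $d$. Take the training set of Section 3.2, with error $E$, and let $F^0$ be the function computed by $u^0$.

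Put $M=\lceil E(u^0)/\sigma\rceil$. At each input $x$ given by a point of $X$ in some frame, add $M$ examples with label $F^0(x)+\sigma$ and $M$ with label $F^0(x)-\sigma$. The new error is
$$E'=E+\text{const}+2M\sum_x\big[\,|F(x)-F^0(x)|-\sigma\,\big]_+.$$
The last sum vanishes on the cube of radius $10L$, which is a neighbourhood of $S_0$.

If $E'(u)\le E'(u^0)$, then $E(u)\le E(u^0)$ and every bracket is at most $\sigma$. By Lemma 3.7, $u$ lies in $S_0$ after renumbering. The sublevel set of $E'$ is thus exactly the union of the renumbered copies of $S_0$. It is compact, and its only local minima are the copies of $u^*$, which must be global.

Both $E'(u^0)$ and the number of examples are at most $C'N$, where $C'$ depends only on $n$ and $d$. Given $s$, let $N$ be the largest multiple of $4$ with $C'N\le s$. Then (9) completes the proof of (a). It also shows that $E'(u^0)/s\ge2NL/s>4\delta L$ for large $s$. The count in Section 3.2.3 therefore applies to every path in (b), and gives $N^{nd}=\Omega(s^{nd})$ regions. □

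## 4 Variations

### 4.1 Jumping between regions

The search of Matena and Raffel [11] may move to an adjacent region that does not contain the current point, so it need not trace a path in $S$. Say that a *$q$-jump* is a move between two points of $S$ that are separated by at most $q$ pairs (unit, input), repeated inputs being counted once. A move to a region across a single hyperplane is a 1-jump.

**Theorem 4.1** *Fix $n\ge1$, $d\ge2$ and $q\ge1$. With $c$ depending also on $q$, the training set of Theorem 3.2 can be chosen so that every sequence of $q$-jumps from $u^0$ to a point of error at most $(1-1/s)E(u^0)$ has length at least $cs^{nd}$.*

*Proof.* Two examples with a common input and labels $0$ and $20$ contribute at least $20$, with equality when the output lies in $[0,20]$. Add such a pair

- at $q+1$ distinct points of $V$ near the origin of each frame, and
- at the test input for $(k,b)$, for each $k\le m$ and each multiple $b$ of $L_{k+1}/(10(q+1))$ in $[0,L_k]$.

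This adds $O(qndN)$ examples and leaves $S$ unchanged, so the proof of Theorem 3.2 holds with a larger $C'$. The first kind of pair prevents jumps between different renumbered copies of $S_0$. The sequence thus stays in $S_0$, and it ends with $t_1>L$.

For a point of $S_0$, let $x$ be the point of $[0,L]$ nearest to $t_1$. By Lemma 3.4(ii) and (iii), the net input (6) has the sign of $\lambda(\gamma_k(x)-b)$ whenever $b\in[0,L_k]$ and $|\gamma_k(x)-b|>0.03L_{m+1}$. This holds always for $k=1$, and for all $k$ when $t_1\in[0,L]$. In these cases a jump changes $\gamma_k(x)$ by at most $L_{k+1}/4$, since a larger change would reverse more than $q$ signs.

Take the first iterate with $t_1\ge3L/4$, and the last one before it with $t_1\le L/4$. By the case $k=1$, we have $t_1\in[0,L]$ at these two iterates and at all those between them. We restrict attention to this part of the sequence.

A *$k$-crossing* is a stretch of the sequence that takes $\gamma_k(x)$ from one outer quarter of $[0,L_k]$ to the other. The part just selected is a 1-crossing. An $m$-crossing has at least $N/2$ jumps.

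Let $k<m$. Since $4$ divides $N$, the middle half of $[0,L_k]$ consists of $N/2$ intervals between consecutive points of $B_k$. During a $k$-crossing, consider the first iterate that reaches such an interval and the first that reaches its far quarter. By the bound on jumps, these lie in the near and the far quarter respectively. The stretch between them is therefore a $(k+1)$-crossing. Different intervals give stretches with no jump in common. By induction there are at least $(N/2)^m$ jumps. □

### 4.2 The linear bounded sigmoid

The main example in [10] is the network $\sum_j\pi_{a_j}(\langle w_j,x\rangle-\theta_j)$. Here $\pi_a$ clips its argument to $[-a,a]$, and the numbers $a_j\ge0$ are trained along with the other weights. The regions are cut out by the hyperplanes $\langle w_j,x_i\rangle-\theta_j=\pm a_j$.

**Theorem 4.2** *Theorem 3.1 also holds for these networks, with the absolute error.*

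*Proof.* Put $h_j=\langle w_j,x\rangle-\theta_j+a_j$, so that unit $j$ computes $\min([h_j]_+,2a_j)-a_j$. Parametrise $h_j$ as before, write $a_j=8+\xi_j$, and add the conditions $|\xi_j|\le1/100$ to the definition of $Q$. Let $\Xi=\sum_j\xi_j$. The starting point has $\xi=0$.

On the $s_0$ examples of Section 3.2 we have $h_j<14<2a_j$. The output there is therefore the old output minus $8n+\Xi$. Subtract $8n$ from their labels, and add two kinds of example.

- At the point $16e_1$ of each frame $j$, place $N$ examples with label $16-8n$. Here $h_j>2a_j$ and the other $h_i$ are negative, so each contributes $|2\xi_j-\Xi|$.
- At the point $-3e_1$ of frame 1, place $s_0+nN$ examples with label $-8n$. Here all the $h_i$ are negative, so each contributes $|\Xi|$.

Replacing $\xi$ by $(1-\epsilon)\xi$, where $0<\epsilon\le1$, lowers the error by at least
$$\epsilon N\sum_j\big(|2\xi_j-\Xi|+|\Xi|\big)\ge2\epsilon N\|\xi\|_1.$$
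When $\xi=0$, the error is that of Section 3.2. So local minima inside $Q$ have $\xi=0$, and (8) holds with $\|\rho\|_1+\|\xi\|_1$ in place of $\|\rho\|_1$. The hyperplanes $h_j(x_i)=0$ still bound regions, and the proof in Section 3.2.3 applies. □

### 4.3 One unit with a quadratic error

Section 3.3 of [10] applies region search to $E(u)=\sum_i(F(x_i)-y_i)^2$. In this case large labels can do the work of repeated examples.

**Theorem 4.3** *For one rectifier unit and $d\ge2$, Theorem 3.1 also holds for the quadratic error.*

By (1), the resulting bound is optimal up to a factor $2^{O(d)}$, even when $d$ grows with $s$.

*Proof.* For $n=1$ all the $z_k$ vanish. Thus $f$ is an affine function plus a linear combination of $O(dN)$ terms $|\langle\alpha,t\rangle-b|$, with $\alpha$ of the form $e_k$ or $e_k\pm e_{k+1}$. We include all pairs $(e_k,b)$ with $b\in B_k$, using the coefficient zero where necessary.

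Let $\nu=(1,2,\dots,d)$, so that $|\langle\nu,\alpha\rangle|\ge1$ for all these $\alpha$. For a small $\eta>0$, parametrise the units with $a_1=1$ and $h(0)>0$ by
$$h(x)=\beta\big(1+\langle\nu+\eta t,x\rangle\big),\qquad\beta>0.$$
We work on the cube $\|t\|_\infty\le1/100$.

Take as inputs $0$, the points $\eta e_k$, and the point $-\alpha/(\langle\nu,\alpha\rangle+\eta b)$ for each pair $(\alpha,b)$. The values of $F/\beta$ at these inputs are respectively
$$1,\qquad1+\eta k+\eta^2t_k,\qquad\left[\frac{\eta\,(b-\langle\alpha,t\rangle)}{\langle\nu,\alpha\rangle+\eta b}\right]_+.\tag{11}$$
Since $|z|=2[z]_+-z$, the function $H(t)=1+f(0)-f(t)$ is a linear combination of the functions (11). Use its coefficients as the labels. Then
$$E=\text{const}+\beta^2D(t)-2\beta H(t),$$
where $D$ is the sum of the squares of the functions (11). As $\eta\to0$ with $d$ and $N$ fixed, $D$ tends uniformly to $d+1$, and its Lipschitz constant tends to $0$.

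Where $H>0$, the best value of $\beta$ is $H/D$, and it gives $E=\text{const}-H^2/D$. Let $u^0$ have $t=0$ and $\beta=1/D(0)$. The inequality $E\le E(u^0)$ confines $\beta$ to a compact subinterval of $(0,\infty)$. For small $\eta$ it also implies
$$H(t)\ge\sqrt{D(t)/D(0)}\ge1-\delta L.$$
Lemma 3.4 therefore applies with $r=0$, and paths in $S$ from $u^0$ stay inside the cube.

The moves of Lemma 3.3 raise $H$ at rate at least $\delta/2$. For small $\eta$ they strictly raise $H^2/D$ on this part of $S$. As before, the only local minimum there has $t=t^*$ and $\beta=H/D$. The curve of Lemma 3.3, with $\beta=H/D$, descends strictly to it.

Finally, the net input at the input for $(e_k,b)$ has the sign of $b-t_k$. By Lemmas 3.4(ii) and 3.5, every path in $S$ from $u^0$ to the minimum contains $N^d$ pairwise separated points. □

### 4.4 Perturbed data

Our training sets are degenerate, whereas the efficient optimality test of [10] assumes non-degeneracy. A perturbation of the data may create shallow local minima along the valley, so uniqueness of the minimum may be lost. The cost of making progress is unaffected.

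**Theorem 4.4** *Take the training set and the point $u^0$ of Theorem 3.1, with $L=10^{-3}$. After any sufficiently small perturbation of the inputs and labels, some weight vector still has error at most $E(u^0)-NL$. However, every path in $S$ from $u^0$ that lowers the error by $N^{-nd}$ needs $N^{nd}$ regions.*

*Proof.* Take the perturbation so small that, on $Q$, the error changes by at most $\delta L$ and each net input by less than $0.47L_{m+1}$. The first assertion follows from (9).

By (8), every point of $Q$ in the perturbed sublevel set satisfies the hypothesis of Lemma 3.4, so the path stays in $Q$. At its end the unperturbed error has fallen by at least $N^{-m}-2\delta L>4\delta L$, so $t_1>L$ there. The $N^m$ points chosen in Section 3.2.3 retain their signs at the test inputs, and remain pairwise separated. □

## 5 Conclusions

For rectifier networks with absolute error and at least two inputs, the count of all regions gives the true worst-case order of region search. No rule for choosing the next region can improve the exponent, because the obstruction is the shape of the sublevel set. Nor does it help to know that every local minimum in that set is global.

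Several cases remain open. Our coupling of units uses two input dimensions, and says nothing about $d=1$. It also uses the corner of the absolute value, so for the quadratic error we have treated only one unit. For the linear bounded sigmoid, the hyperplane count gives $O(s^{n(d+1)})$ regions, which leaves a gap above our bound. Finally, Theorem 4.4 tolerates only very small perturbations, and we prove nothing about random starting points or the particular initial weights suggested in [10].

## References

[1] N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223:57–90, 1999.

[2] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. In *Proc. International Conference on Learning Representations*, 2018.

[3] P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. In *Advances in Neural Information Processing Systems 8*, 1995.

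[4] D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, and S. Weber. Training fully connected neural networks is $\exists\mathbb R$-complete. In *Advances in Neural Information Processing Systems 36*, 2023.

[5] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

[6] V. Froese and C. Hertrich. Training neural networks is NP-hard in fixed dimension. In *Advances in Neural Information Processing Systems 36*, 2023.

[7] V. Froese, C. Hertrich, and R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. *Journal of Artificial Intelligence Research*, 74:1775–1790, 2022.

[8] M. Gürbüzbalaban and M. L. Overton. On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. *Nonlinear Analysis*, 75:1282–1289, 2012.

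[9] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 28:478–484, 2013.

[10] P. Koiran and J. Shawe-Taylor. Techniques in neural learning. NeuroCOLT Technical Report NC-TR-95-036, 1995.

[11] M. Matena and C. Raffel. A combinatorial perspective on the optimization of shallow ReLU networks. In *Advances in Neural Information Processing Systems 35*, 2022.

[12] D. Myrisiotis. The complexity of exactly training constant-size ReLU networks. arXiv:2612.42320.

[13] L. Tian and A. M.-C. So. Testing stationarity concepts for ReLU networks: hardness, regularity, and robust algorithms. arXiv:2302.12261, 2023.

[14] C. Yun, S. Sra, and A. Jadbabaie. Efficiently testing local optimality and escaping saddles for ReLU networks. In *Proc. International Conference on Learning Representations*, 2019.
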